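# Auditing Fair Graphical Models: The Sample Complexity of Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to decide whether a sparse Gaussian graphical model is fair. Fair GLASSO ties the cost of fairness to the bias of the true graph, but this bias is unknown. For graphs with $p$ nodes and degree $d$ between $\log^2p$ and $p^{1/2-\eta}$, we find the number of samples needed to detect a bias of size $\varepsilon$, up to a factor $\log^2p$. Parity of edge-weight distributions takes $d^2/\varepsilon^2$ samples, and node-wise parity takes $\min\{d^2,\sqrt p\}/\varepsilon^2$. Group-wise parity takes
$$\max_{k\ge1}\ \varepsilon^{-2/k}\min\{d^2,\ p^{1-1/k}\},$$
a rate with infinitely many phase transitions. If the data may be biased by hidden group-level variables, the last rate rises to $d^2/\varepsilon^2$. All upper bounds are attained in polynomial time. The lower bounds rest on a reduction showing that random sparse graphs can imitate dense low-rank covariance structure.

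## 1 Introduction

Gaussian graphical models (GGMs) describe conditional dependence among variables that often belong to sensitive groups. Navarro et al. [1] defined demographic parity (DP) for such models and introduced a group-wise and a node-wise bias metric. Their estimator, Fair GLASSO, penalizes either metric. Its error bound and the admissible size of its penalty both depend on the bias of the true precision matrix. Later guarantees for fair graph estimation are conditional in the same way [2].

A practitioner does not know this bias. Estimating it through the Frobenius bound of [1] takes more samples than the graph has edges. Spectral-norm estimators [7–9] need fewer, but they still learn a whole graph to obtain one number. This leaves two questions. *How much data does it take to tell whether a graphical model is fair?* And *how much does it take to tell a biased graph from a fair graph observed through biased data?*

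We answer both with upper and lower bounds that match up to logarithms. Our contributions are the following.

- We find the *sample complexity of auditing* each of the three notions of fairness in [1]. The three rates differ polynomially, and the more demanding node-wise notion can be the cheapest to audit.
- We show that *separating bias in the graph from bias caused by hidden group variables* costs as much as learning the graph in spectral norm, up to logarithms.
- We obtain the rate for estimating *the sum of all entries of a sparse precision matrix*. When the sample size $n$ is much smaller than $p$, root-$n$ accuracy requires $d\lesssim n^{1/4}$ up to logarithms. A single entry allows $d$ up to about $n^{1/2}$ [10].
- We prove a *reduction from dense to sparse models*, which transfers lower bounds for spiked covariance matrices to GGMs of bounded degree.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{1\to1}$ for the largest column $\ell_1$ norm. The diagonal and off-diagonal parts of $\Theta$ are $\Theta_{\rm diag}$ and $\Theta_{\rm off}$. Total variation distance is $\mathrm{TV}$, and $\mathcal W_1,\mathcal W_2$ are Wasserstein distances.

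The law of $n$ independent samples from $\mathcal N(0,\Theta^{-1})$ is $P_\Theta$. We set $P_\Theta=P_I$ if $\Theta$ is not positive definite. For random $\Theta$, the mixture is $\mathbb EP_\Theta$. Constants $c,C$ may change between lines and depend only on the fixed parameters $g,M,\eta,\gamma$ introduced below. Limits are taken as $p\to\infty$.

## 2 Auditing Gaussian Graphical Models

We observe samples from $\mathcal N(0,\Sigma)$ with precision matrix $\Theta=\Sigma^{-1}$. The nodes form $g\ge2$ known groups of size $\bar p=p/g$, with indicator matrix $Z=[z_1,\dots,z_g]$.

### 2.1 Bias Metrics

Let $F_{ab}$ be the empirical distribution of $\Theta_{ij}$ over pairs $i\ne j$ with $i$ in group $a$ and $j$ in group $b$. Let $\theta_{ab}$ be its mean. We read Definition 1 of [1] as requiring $F_{aa}=F_{ab}$ for all $a,b$. The two metrics of [1] are
$$H(\Theta)=\frac1{g^2-g}\sum_{a\ne b}(\theta_{aa}-\theta_{ab})^2,\qquad H_{\rm node}(\Theta)=\frac1{gp^2}\sum_{a=1}^g\|\Theta_{\rm off}u_a\|^2,$$
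where $u_a=\frac g{\sqrt p}\big(z_a-\frac1{g-1}\sum_{b\neq a}z_b\big)$. We put all three notions on the scale of total edge weight per node:
$$B_{\rm grp}=p\sqrt H,\qquad B_{\rm node}=p\sqrt{H_{\rm node}},\qquad B_{\rm dist}=p\max_{a\ne b}\mathcal W_1(F_{aa},F_{ab}).$$
The first two are seminorms in $\Theta$.

Up to constants, $B_{\rm grp}(\Theta)$ is the Frobenius distance from $\Theta$ to the set $\{H=0\}$. Indeed, Cauchy–Schwarz gives $B_{\rm grp}(\cdot)\le C\|\cdot\|_F$. Conversely, subtracting $\theta_{ab}-\theta_{11}$ from the off-diagonal entries of each block removes the bias at Frobenius cost at most $Cp\sqrt H$. Thus $B_{\rm grp}$ measures the accuracy that any exactly fair estimate must give up.

### 2.2 Audits

**Definition 1.** Fix a tolerance $\gamma\in(0,1)$. An *$\varepsilon$-audit* for a metric $B$ is a test that accepts when $B(\Theta)\le\gamma\varepsilon$ and rejects when $B(\Theta)\ge\varepsilon$. It must do so with probability at least $3/4$ for every $\Theta$ in the model class. The least sample sizes for which audits exist are $n^*_{\rm grp}$, $n^*_{\rm node}$ and $n^*_{\rm dist}$.

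We also consider biased data. Suppose that there are hidden Gaussian variables whose edge weight to a node depends only on that node's group. Marginalizing them, as in [6], gives the observed precision matrix
$$\Omega=\Theta-Z\Gamma Z^\top/p,\qquad \Gamma\succeq0\text{ unknown}.\tag{1}$$
We write $n^*_{\rm hid}$ for the least sample size of an audit of $B_{\rm grp}(\Theta)$ from $P_\Omega$.

## 3 Optimal Audits

### 3.1 Theoretical Analysis

We make three assumptions.

**AS1** (Bounded degree). Each row of $\Theta_{\rm off}$ has at most $d$ nonzero entries.

**AS2** (Bounded spectrum). The eigenvalues of $\Theta$, and of $\Omega$ in (1), lie in $[1/M,M]$ for a fixed $M\ge2$.

**AS3** (Sparse regime). For a fixed $\eta\in(0,1/2)$, we have $\log^2p\le d\le p^{1/2-\eta}$.

The model class $\mathcal G_d$ consists of all $\Theta$ satisfying AS1 and AS2. For $D\ge1$, define
$$N_{\rm dist}(D)=N_{\rm hid}(D)=\frac D{\varepsilon^2},\qquad N_{\rm node}(D)=\frac{\min\{D,\sqrt p\}}{\varepsilon^2},\qquad N_{\rm grp}(D)=\max_{k\in\{1,2,\dots\}}\frac{\min\{D,p^{1-1/k}\}}{\varepsilon^{2/k}}.$$
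Our main result is proved in Appendices C and D.

**Theorem 1.** *Assume AS1–AS3 and fix $0<\gamma\le1/(8M^2)$. There are constants $c,C,\varepsilon_0,p_0>0$ such that, for all $p\ge p_0$, all $0<\varepsilon\le\varepsilon_0$ and each $\bullet\in\{\mathrm{grp},\mathrm{node},\mathrm{dist},\mathrm{hid}\}$,*
$$c\,N_\bullet\!\left(\frac{d^2}{\log p}\right)\ \le\ n^*_\bullet\ \le\ C\,N_\bullet\!\left(d^2\log p\right).$$
*The upper bounds are attained by polynomial-time audits.*

To read the group-wise rate, suppose that $\varepsilon\ge p^{-1/2}$ and $p^{1-1/k}\le D<p^{1-1/(k+1)}$. Then
$$N_{\rm grp}(D)=\max\big\{\varepsilon^{-2/k}p^{1-1/k},\ \varepsilon^{-2/(k+1)}D\big\}.$$
As the degree grows, the cost is alternately constant and proportional to $d^2$. The transitions accumulate at $d\approx\sqrt p$. Away from the ends of each constant stretch, the two bounds agree up to constants.

The same rate governs estimation, as we show in Appendix E.

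**Corollary 1.** *Under the assumptions of Theorem 1, the bounds on $n^*_{\rm grp}$ also hold for estimating $B_{\rm grp}(\Theta)$, or $\mathbf 1^\top\Theta\mathbf 1/p$, to within $\varepsilon$ with probability $3/4$. In particular, as $n,p\to\infty$, error $O(n^{-1/2})$ is attainable if $\min\{d^4\log^2p,\,p\}=O(n)$, and only if $\min\{d^4/\log^2p,\,p\}=O(n)$.*

The main difficulty lies in the lower bounds. The natural hard instances are dense low-rank perturbations of the identity, which violate AS1. Sparsifying them at random creates many weak edges, and the data can detect the combined effect of these edges. We choose the edge weights so that this effect carries no information about the perturbation. The next result, proved in Appendix B, makes this precise.

**Theorem 2.** *Assume AS3. There are $c,\beta_0>0$ such that the following holds for large $p$, $0<\beta\le\beta_0$ and $n\le cd^2/(\beta^2\log p)$. There is a random symmetric matrix $W$, with law depending only on $(p,d,\beta)$, such that every symmetric $L$ with $\max_{ij}|L_{ij}|\le\beta/(32p)$ admits a random matrix $\Theta^L$ satisfying*
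$$\mathbb E\,\Theta^L=I+L,\qquad \mathbb P[\Theta^L\in\mathcal G_d]=1-o(1),\qquad \mathrm{TV}\big(\mathbb EP_{\Theta^L},\ \mathbb EP_{I+L+W}\big)\le p^{-2}.$$
*The $o(1)$ term is uniform in $L$ and $\beta$.*

### 3.2 Algorithmic Implementation

The audits start from a node-wise lasso estimate $\tilde\Theta$ and an estimate $\hat\Delta$ of $\Theta_{\rm diag}$, both described in Lemma 5. The distributional and hidden-variable audits evaluate the metric at $\tilde\Theta$. The node-wise audit does the same for small $d$. For larger $d$, it tests the identity $\Sigma\Theta_{\rm diag}u_a=u_a$, which holds for all $a$ exactly when $H_{\rm node}=0$.

The group-wise audit corrects $\tilde\Theta$ to order $k$, following the higher-order debiasing approach of [16–19].

> **Algorithm 1: Group-wise audit of order $k$.**
>
> **Input:** $k+2$ independent batches of $n$ samples.
>
> 1. Compute $\tilde\Theta$ and $\hat\Delta$ from two batches, and sample covariances $\hat\Sigma_1,\dots,\hat\Sigma_k$ from the others.
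> 2. Set $\hat\Theta=\tilde\Theta\sum_{j=0}^k(I-\hat\Sigma_1\tilde\Theta)\cdots(I-\hat\Sigma_j\tilde\Theta)$, where the empty product is $I$.
> 3. Set $\hat\theta_{ab}=z_a^\top\hat\Theta z_b/\bar p^2$ for $a\ne b$, and $\hat\theta_{aa}=z_a^\top(\hat\Theta-\hat\Delta)z_a/(\bar p^2-\bar p)$.
> 4. Compute $\hat B$ by substituting these values into the formula for $B_{\rm grp}$.
>
> **Output:** Reject if $\hat B>\varepsilon/2$.

**Theorem 3.** *Assume AS1–AS3, $1\le k\le1/\eta$ and $n\ge Cd^2\log p$. Put*
$$r_k=\Big(\frac{d^2\log p}n\Big)^{(k+1)/2}+\max_{1\le j\le k}\Big(\frac{p^{j-1}}{n^j}\Big)^{1/2}.$$
*For large $p$ and any fixed unit vectors $u,v$, with probability at least $0.9$,*
$$|u^\top(\hat\Theta-\Theta)v|\le Cr_k\qquad\text{and}\qquad|\hat B-B_{\rm grp}(\Theta)|\le C\Big(r_k+\frac{d\log p}n\Big).$$

The proof is in Appendix D. When $n<p$, each further correction lowers the systematic error and raises the variance. Theorem 1 shows that, up to logarithms, no method improves on the best choice of $k$.

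## 4 Examples

**Comparing the notions.** Take $\varepsilon=p^{-0.1}$. The table gives sample sizes up to logarithms. The first two rows are upper bounds from existing techniques, and the last three are the optimal rates.

| | $d=p^{0.2}$ | $d=p^{0.3}$ | $d=p^{0.4}$ |
|---|---|---|---|
| Group-wise, through the Frobenius rate in [1] | $p^{1.4}$ | $p^{1.5}$ | $p^{1.6}$ |
| Group-wise, one debiasing step ($k=1$) | $p^{0.5}$ | $p^{0.7}$ | $p^{0.9}$ |
| Group-wise | $p^{0.5}$ | $p^{2/3}$ | $p^{0.84}$ |
| Node-wise | $p^{0.6}$ | $p^{0.7}$ | $p^{0.7}$ |
| Distributional, or hidden variables | $p^{0.6}$ | $p^{0.8}$ | $p$ |

The group-wise audit is the cheapest for the two smaller degrees. The node-wise audit is the cheapest for the largest.

**Undetectable biases.** Our proofs give explicit examples when $n\le cd^2/(\varepsilon^2\log p)$. In one, a group has twice the edge density of every other block, yet the data cannot reveal it. In another, a fair graph with one hidden group variable produces almost the same data as a biased graph with none.

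## 5 Conclusion

The tradeoff between fairness and accuracy in a GGM depends on the bias of the true graph. We have determined, up to logarithms, how much data it takes to detect that bias. The answer depends polynomially on the notion of parity, and it is often far below the cost of learning the graph. Appendix F describes what remains open.

## Broader Impact

The lower bounds identify sample sizes at which a failure to detect bias cannot establish fairness. An audit also concerns only the metric being tested, so passing one does not show that a downstream use of the graph is fair.

## A Related Work

### A.1 Functionals of Precision Matrices

For sparse precision matrices, optimal rates are known for the whole matrix [9] and for one entry [10]. The case $k=1$ of Algorithm 1 is a split-sample version of the debiased estimator in [11]. Work on dense loadings in sparse regression [12, 13] concerns a single sparse vector, which corresponds to one column of $\Theta$. Fan et al. [14] estimate $\mu^\top\Theta\mu$ under sparsity of $\Theta\mu$, which generally fails for group indicators.

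Without sparsity, quadratic forms can be estimated consistently when $p=O(n)$ [15], and at the parametric rate when $p\log^2n=o(n)$ under weak moment conditions [16]. The variance scale $p^{k-1}/n^k$ appears in the moment estimators of Kong and Valiant [19]. Verzelen and Gassiat [20] use a moment problem to prove impossibility results for explained variance with unrestricted covariance. Lower bounds over unrestricted covariances do not apply under AS1.

Our upper bounds combine node-wise regression [7, 8, 29] with the debiasing of [16–19]. Our lower bounds use moment-matched priors [21, 22] and Lindeberg replacement [23]. To our knowledge, the reduction (Theorem 2 and Lemma 3), the chain bound (Lemma 4) and the resulting characterization are new.

### A.2 Fairness on Graphs

The papers [1, 2] estimate graphs under bias penalties or constraints. Related work imposes fairness on communities [3] or across groups of samples [4]. These works study estimation and do not give lower bounds for detecting bias. Statistical audits of predictors [5] observe the outcomes being compared, whereas edge weights must be inferred.

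## B Proof of Theorem 2

Set
$$K=2\lceil2\log p\rceil,\qquad q=\frac d{8p},\qquad w=\frac{\beta K}d.$$
We choose $c$ so that the bound on $n$ implies $nw^2\le2^{-13}K$.

Let $x_1,\dots,x_K$ be the zeros of the Chebyshev polynomial $T_K$. Since $K$ is even, $|x_j|\ge\sin(\pi/(2K))\ge1/K$. Comparing the coefficients of $x^2$ in $\prod_j(1-x/x_j)=\cos(K\arcsin x)$ shows that the numbers $\pi_j=1/(Kx_j)^2$ sum to one.

Let $\nu_{K,q}$ be the symmetric law with mass $1-q$ at $0$ and mass $q\pi_j$ at $wx_j$. Define $\nu_{2K,2q}$ in the same way, with the same $w$. Let $W$ have zero diagonal and independent entries of law $\nu_{K,q}$ above the diagonal.

**Lemma 1.**

*(a) The laws $\nu_{K,q}$ and $\nu_{2K,2q}$ share their first $K$ moments. Their variance is $\sigma^2=qw^2/K=\beta^2K/(8pd)$.*

*(b) If $|\ell|\le qw/(4K)=\beta/(32p)$, there is a law $\nu^\ell$ on $[-2w,2w]$, with mass at least $1-2q$ at $0$, whose first $K$ moments equal those of $\ell+W_{12}$.*

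*Proof.* (a) Both means vanish. For $2\le r\le K$, the $r$th moment of $\nu_{K,q}$ is $(q/K)w^r\cdot K^{-1}\sum_jx_j^{r-2}$. By Gauss–Chebyshev quadrature, the last average is the $(r-2)$th moment of the arcsine law. The expression is therefore unchanged when $K$ and $q$ are both doubled.

(b) Put $y=-\ell/w$, so that $|y-x_j|\ge|x_j|/2$. Since $|T_K'(x_j)|\ge K$, the Lagrange basis polynomials satisfy
$$|\lambda_j(y)|=\frac{|T_K(y)|}{|T_K'(x_j)|\,|y-x_j|}\le\frac2{K|x_j|}.$$
Let $c_j=y\lambda_j(y)/x_j$ and $\bar c=\sum_jc_j$. Then $|c_j|\le2K|y|\pi_j\le q\pi_j/2$, and $|\bar c|\le q/2$.

For a polynomial $f$ of degree at most $K$, interpolate $x\mapsto(f(\ell+wx)-f(\ell))/x$ at the $x_j$ and evaluate at $y$. This gives
$$f(0)=(1-\bar c)f(\ell)+\sum_jc_jf(\ell+wx_j).$$
We use this identity to eliminate $f(\ell)$ from $\mathbb Ef(\ell+W_{12})$:
$$\mathbb Ef(\ell+W_{12})=\frac{1-q}{1-\bar c}f(0)+\sum_j\Big(q\pi_j-\frac{1-q}{1-\bar c}c_j\Big)f(\ell+wx_j).$$
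The $j$th weight lies in $[q\pi_j/2,\,3q\pi_j/2]$. Taking $f=1$ shows that all the weights sum to one, so they define $\nu^\ell$. ∎

**Lemma 2.** *Let two random symmetric matrices have the same deterministic diagonal and the same mean $I+L$, with $\|L\|\le1/8$. Suppose that in each matrix the entries above the diagonal are independent, lie in $[-2w,2w]$ and have variance $\sigma^2$. Suppose also that corresponding entries share their first $K$ moments. Then each matrix is within $1/8$ of its mean in spectral norm with probability at least $1-p^{-4}$, and the two data mixtures are within $p^{-2}$ in total variation.*

*Proof.* Pass from one matrix to the other by replacing one symmetric pair of entries at a time. For each intermediate matrix $S$, the matrix Bernstein inequality [24] gives
$$\mathbb P\big[\|S-\mathbb ES\|\ge t\big]\le2p\exp\Big(-\frac{t^2/2}{p\sigma^2+4wt/3}\Big).$$
By AS3, $p\sigma^2\le C\beta^2/\log p$ and $w\le C\beta/\log p$. At $t=1/8$, the bound is at most $p^{-4}$ if $\beta_0$ is small.

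Consider the replacement at $(i,j)$ and condition on all other entries. Let $S_0$ be the matrix with this pair set to zero, and let $J=e_ie_j^\top+e_je_i^\top$. With probability at least $1-p^{-4}$, we have $S_0\succeq I/4$. On that event, the density $f_t$ of $P_{S_0+tJ}$ extends analytically to the complex disc $|t|\le16w\le1/8$.

Write $t=a+\mathrm ib$. The two nonzero eigenvalues $\mu_1,\mu_2$ of $(S_0+aJ)^{-1}J$ are real and at most $8$ in absolute value. Hence
$$\int|f_t|=\prod_{l=1}^2(1+b^2\mu_l^2)^{n/4}\int f_a\le\exp(2^{13}nw^2)\le e^K.$$
By Cauchy's formula, the $r$th Taylor coefficient of $f_t$ has $L^1$ norm at most $e^K(16w)^{-r}$. The terms with $r\le K$ cancel between the two mixtures. Their conditional distance is therefore at most $e^K\sum_{r>K}8^{-r}\le e^{-K}\le p^{-4}$.

Each of the fewer than $p^2/2$ replacements thus costs at most $2p^{-4}$. ∎

To prove Theorem 2, give $\Theta^L$ the diagonal of $I+L$ and independent entries of law $\nu^{L_{ij}}$ above the diagonal. Since $\|L\|\le\beta/32$, Lemma 2 applies to $\Theta^L$ and $I+L+W$. It gives the total variation bound and places the spectrum of $\Theta^L$ in $[3/4,5/4]$ with probability at least $1-p^{-4}$. Every node has expected degree at most $2qp=d/4$. By Chernoff's bound, all degrees are at most $d$ with probability at least $1-p(e/4)^d$. ∎

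We record two facts for later use. First, $\Theta^0$ has the law of $I+W$. Second, the entries of $\Xi=\Theta^L-I-L$ above the diagonal are independent and centered, with variance $\sigma^2$. Consequently,
$$\mathbb EB_{\rm grp}(\Xi)^2\le C\sigma^2=o(\beta^2/p),\qquad\mathbb EB_{\rm node}(\Xi)^2\le Cp\sigma^2=o(\beta^2).\tag{2}$$

## C Proof of Theorem 1: Lower Bounds

### C.1 From Spiked Covariances to Sparse Graphs

Keep the setting of Theorem 2. Let $\bar W=W\,\mathbb 1\{\|W\|\le1/8\}$ and $R=(I+\bar W)^{-1}$. The law of $R$ is invariant under conjugation by signed permutations. Hence $\mathbb ER=\tau I$ for some $\tau\in[8/9,8/7]$. Define
$$\Psi(A)=-A(2I+\tau A)^{-1}.$$

**Lemma 3.** *Fix $r$ and $\kappa\ge1$. Let $V\in\mathbb R^{p\times r}$ have orthonormal columns with entries at most $\kappa/\sqrt p$ in absolute value. Let $A$ be symmetric with $\|A\|\le\beta/(32r\kappa^2)$, and put $L=V\Psi(A)V^\top$. There is a randomized map, not depending on $(V,A)$, that sends $n$ samples from $\mathcal N(0,I+VAV^\top)$ to data whose law is within $o(1)$ of $\mathbb EP_{\Theta^L}$ in total variation. The error is uniform in $(V,A)$.*

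*Proof.* Since $\|\Psi(A)\|\le\|A\|$, the entries of $L$ satisfy the bound in Theorem 2.

Draw $W$ once, and replace each sample $x$ by $Rx/\sqrt2$ plus independent $\mathcal N(0,R-R^2/2)$ noise. Given $W$, the output has covariance $R+\frac12RVAV^\top R$. By the Woodbury identity, its precision matrix is
$$I+\bar W-VA(2I+GA)^{-1}V^\top,\qquad G=V^\top RV.$$
This differs from $I+\bar W+L$ by at most $\|A\|^2\|G-\tau I\|_F$ in Frobenius norm.

We claim that $\mathbb E\|G-\tau I\|_F^2\le C/p$. For two columns $x,y$ of $V$, write
$$x^\top Ry=\sum_ix_iy_iR_{ii}+\sum_{i<j}(x_iy_j+x_jy_i)R_{ij}.$$
By sign symmetry, the terms of the second sum are centered and uncorrelated. Its variance is at most $4\kappa^4p^{-2}\,\mathbb E\|R\|_F^2\le C/p$.

For the first sum, resample the entries $(W_{ij})_{j>i}$ of one row. Outside an event of probability $2p^{-4}$, this changes $R$ by a matrix of rank at most two and norm at most one. The sum then changes by at most $2\kappa^2/p$, and it is always bounded by a constant. The Efron–Stein inequality bounds its variance by $C/p$, which proves the claim.

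For precision matrices with spectra in $[1/2,2]$, the Gaussian relative entropy formula and Pinsker's inequality give $\mathrm{TV}(P_S,P_{S'})\le C\sqrt n\,\|S-S'\|_F$. The output law is therefore within $C\beta^2\sqrt{n/p}\le Cd/\sqrt p=o(1)$ of $\mathbb EP_{I+\bar W+L}$. Finally, $\bar W=W$ with probability at least $1-p^{-4}$, and Theorem 2 applies. ∎

### C.2 A Hidden Chain

Let $S_0,\dots,S_k$ be disjoint sets of $m$ nodes. Let $v_0$ and $v_k$ be the normalized indicators of $S_0$ and $S_k$. For $0<\ell<k$, let $v_\ell$ be supported on $S_\ell$, with independent uniform entries $\pm m^{-1/2}$. Put $V=[v_0,\dots,v_k]$. For $s=\pm1$, define the tridiagonal matrix
$$A_s=\delta\sum_{j=1}^ka_ja_j^\top,\qquad a_j=e_{j-1}+e_j\ \ (j<k),\qquad a_k=e_{k-1}+se_k.$$
Let $Q_s$ be the law of $n$ samples from $\mathcal N(0,I+VA_sV^\top)$, averaged over $V$.

**Lemma 4.** *There are $c_k,\delta_k>0$ such that $\mathrm{TV}(Q_+,Q_-)\le0.1$ whenever $\delta\le\delta_k$, $n\delta^2\le c_km^{1-1/k}$ and $n\le m$. For $k=1$, the condition $n\le m$ is not needed.*

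*Proof.* Constants in this proof depend only on $k$. We use three standard facts.

- The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$, for $n\le m$. The upper bound holds for all $n,m$ [26].
- Marginals of an $\alpha$-strongly log-concave law are $\alpha$-strongly log-concave, by Prékopa's theorem.
- If $\nu'$ is $\alpha$-strongly log-concave on a convex set, the transport and logarithmic Sobolev inequalities [25] give
$$\mathcal W_2(\nu,\nu')\le\alpha^{-1}\sup\|\nabla\log(d\nu/d\nu')\|.\tag{3}$$

**Latent representation.** Take independent $\xi_1,\dots,\xi_k\sim\mathcal N(0,I_n)$. The $n\times p$ data matrix $X$ is standard Gaussian noise plus
$$\sqrt\delta\Big(\xi_1v_0^\top+\sum_{\ell=1}^{k-1}(\xi_\ell+\xi_{\ell+1})v_\ell^\top+s\,\xi_kv_k^\top\Big).$$
It suffices to consider $y_0=Xv_0$, the blocks $X_{S_1},\dots,X_{S_{k-1}}$, and $y_k=Xv_k$. The rest of $X$ is independent noise.

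Condition each $\xi_j$ to lie in the ball $\mathcal B$ of radius $10\sqrt{kn}$. By Markov's inequality, this changes each $Q_s$ by at most $0.01$.

Let $X_i$ be column $i$ of $X$. Given $\xi_\ell+\xi_{\ell+1}=z$, block $\ell$ has likelihood ratio $e^{\phi_\ell(z)}$ with respect to pure noise, where
$$\phi_\ell(z)=\sum_{i\in S_\ell}\log\cosh t_i-\frac\delta2\|z\|^2,\qquad t_i=\sqrt{\delta/m}\ z^\top X_i.$$
This function is even, and
$$\nabla^2\phi_\ell(z)=\delta\Big(\frac1m\sum_{i\in S_\ell}X_iX_i^\top-I\Big)-\frac\delta m\sum_{i\in S_\ell}\tanh^2(t_i)X_iX_i^\top.$$

**Hessian bound.** The signal in each block has norm at most $C\sqrt n$. The singular value bound and a union bound over subsets give an event $\mathcal E$, of probability at least $0.99$, on which
$$\Big\|\frac1mX_{S_\ell}X_{S_\ell}^\top-I\Big\|\le C\sqrt{\frac nm},\qquad\|X_J\|^2\le C\Big(n+|J|\log\frac{em}{|J|}\Big)$$
for all $0<\ell<k$ and all nonempty $J\subseteq S_\ell$. By concavity, $|J|\log(em/|J|)\le n+|J|\log(m/n)$. Hence $\|X_J\|^2\le Cn+\vartheta|J|$ with $\vartheta=C\log(em/n)$.

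Work on $\mathcal E$ and let $z\in2\mathcal B$, so that $\sum_it_i^2\le Cn$. For any unit vector $a$,
$$\sum_i\tanh^2(t_i)(a^\top X_i)^2\le\vartheta\sum_it_i^2+\sum_i\big((a^\top X_i)^2-\vartheta\big)_+\le Cn\log\frac{em}n.$$
Here the last sum is bounded by taking $J$ to index its positive terms. Since $x\log(e/x)\le2\sqrt x$ on $(0,1]$, we obtain
$$\sup_{z\in2\mathcal B}\|\nabla^2\phi_\ell(z)\|\le\lambda:=C\delta\sqrt{n/m}.\tag{4}$$
Choose $\delta_k$ so that $\lambda\le1/8$.

**Contraction.** Let $\mu_\ell$ be the posterior density of $\xi_\ell$ given $y_0$ and blocks $1,\dots,\ell-1$. On $\mathcal B$,
$$\mu_1(\xi)\propto e^{-(1+\delta)\|\xi\|^2/2+\sqrt\delta\,y_0^\top\xi},\qquad\mu_{\ell+1}(\xi')\propto e^{-\|\xi'\|^2/2}\int_{\mathcal B}\mu_\ell(\xi)e^{\phi_\ell(\xi+\xi')}\,d\xi.$$
By (4), the joint posterior of $(\xi_1,\dots,\xi_\ell)$ is $(1-4\lambda)$-strongly log-concave. So $\mu_\ell$ is $\frac12$-strongly log-concave.

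We measure the asymmetry of $\mu_\ell$ by
$$h_\ell(\xi)=\log\frac{\mu_\ell(\xi)}{\mu_\ell(-\xi)},\qquad\Lambda_\ell=\sup_{\mathcal B}\|\nabla h_\ell\|.$$
Then $\Lambda_1=2\sqrt\delta\,\|y_0\|$.

Fix $\xi'\in\mathcal B$, and let $\nu_\pm$ have density proportional to $\mu_\ell(\pm\xi)e^{\phi_\ell(\xi+\xi')}$ on $\mathcal B$. Because $\phi_\ell$ is even,
$$\nabla h_{\ell+1}(\xi')=\int\nabla\phi_\ell(\xi+\xi')\,(\nu_+-\nu_-)(d\xi).$$
Both $\nu_\pm$ are $\frac14$-strongly log-concave, and their log density ratio is $h_\ell$ plus a constant. By (3), $\mathcal W_2(\nu_+,\nu_-)\le4\Lambda_\ell$. The integrand is $\lambda$-Lipschitz by (4), so $\Lambda_{\ell+1}\le4\lambda\Lambda_\ell$.

**Last link.** The law of $y_0$ and the inner blocks does not depend on $s$. Given them, $y_k$ is $s\sqrt\delta\,\xi$ plus standard Gaussian noise, with $\xi\sim\mu_k$. By (3), $\mu_k$ is within $2\Lambda_k$ of its reflection in $\mathcal W_2$. Also, $\mathrm{TV}(\mathcal N(a,I),\mathcal N(b,I))\le\|a-b\|/2$. On $\mathcal E$, the two conditional laws of $y_k$ are therefore within $\sqrt\delta\,\Lambda_k$. Using $\mathbb E\|y_0\|\le\sqrt{2n}$, we conclude that
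$$\mathrm{TV}(Q_+,Q_-)\le0.03+C\delta\sqrt n\,(4\lambda)^{k-1}\le0.03+C\Big(\frac{n\delta^2}{m^{1-1/k}}\Big)^{k/2}.$$
This is at most $0.1$ for small $c_k$. For $k=1$ there are no inner blocks, so neither (4) nor $n\le m$ is used. ∎

### C.3 The Four Lower Bounds

In each case we construct two random parameters. One must be accepted and the other rejected, each with probability at least $0.95$, and their data laws are within $0.2$ in total variation. Every test then has average errors summing to at least $0.8$. An audit would have sum at most $0.6$, so none exists.

Throughout, $D=d^2/\log p$ and $n\le cN_\bullet(D)$. The constant $C_1$ below is chosen large first, and then $\varepsilon_0$ and $c$ are chosen small.

**Group-wise parity.** Let $k$ be the smallest maximizer in $N_{\rm grp}(D)$. By AS3, $k\le\lceil1/(2\eta)\rceil$. If $\varepsilon<p^{-1/2}$, every term is at most $\varepsilon^{-2}$, so $k=1$. Thus $k\ge2$ implies $\varepsilon\ge p^{-1/2}$ and $N_{\rm grp}(D)\le p$.

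Put $\delta=(C_1\varepsilon)^{1/k}$ and $m=\lfloor\bar p/(k+2)\rfloor$, and place the chain of Section C.2 inside group 1. The conditions of Lemma 4 hold for small $c$ and $\varepsilon_0$. Take $\beta$ to be a sufficiently large constant multiple of $\delta$. The condition on $n$ in Theorem 2 then holds as well.

Write $\psi=\Psi(A_+)$, so that $\|\psi\|\le2\delta$. The matrix $\Psi(A_-)$ is obtained by conjugating $\psi$ with $\mathrm{diag}(1,\dots,1,-1)$. We have $\psi=-\tau^{-1}I+2\tau^{-1}(2I+\tau A_+)^{-1}$. The cofactor formula for the corner of a tridiagonal inverse gives
$$|\psi_{0k}|=\frac{2(\tau\delta)^k}{\tau\det(2I+\tau A_+)}\ge c\delta^k.$$

We add one more direction to cancel the bias when $s=+1$. Append to $V$ the normalized indicator of another $m$ nodes of group 1. Append to $A_s$ the diagonal entry
$$\alpha=-\frac{2t}{1+\tau t},\qquad t=-(\psi_{00}+\psi_{kk}+2\psi_{0k}).$$
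Then $\Psi(\alpha)=t$, and $|\alpha|\le9\delta$ for every possible $\tau$. The new coordinates are independent of the chain and have the same law for both signs, so the bound of Lemma 4 is unaffected.

Let $L_s$ be the matrix given by Lemma 3 for the enlarged $V$ and $A_s$. Our two random parameters are $\Theta^{L_+}$ and $\Theta^{L_-}$, with $V$ drawn first. By Lemmas 3 and 4 and data processing, their data laws are within $0.1+o(1)$.

It remains to compute the biases. Let $\rho_\ell=\mathbf 1^\top v_\ell/\sqrt m$ for $0<\ell<k$. Each is an average of $m$ random signs. By the choice of $t$,
$$\mathbf 1^\top L_s\mathbf 1=m\Big(2(s-1)\psi_{0k}+O\big(\delta\textstyle\sum_\ell|\rho_\ell|\big)\Big),\qquad\operatorname{tr}L_s=O(\delta).\tag{5}$$
Since $L_s$ is supported on group 1,
$$B_{\rm grp}(L_s)=\frac{p\,|\mathbf 1^\top L_s\mathbf 1-\operatorname{tr}L_s|}{\sqrt g\,\bar p(\bar p-1)}.$$
Combining this with (2), each of the following holds with probability at least $0.99$:
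$$B_{\rm grp}(\Theta^{L_+})\le C\delta/\sqrt p,\qquad B_{\rm grp}(\Theta^{L_-})\ge cC_1\varepsilon-C\delta/\sqrt p.$$
If $k=1$, then $\delta/\sqrt p=o(\varepsilon)$. If $k\ge2$, then $\delta/\sqrt p\le\delta\varepsilon$, and $\delta$ is small when $\varepsilon_0$ is. In both cases the first bias is at most $\gamma\varepsilon$ and the second is at least $\varepsilon$.

**Node-wise parity.** Take two disjoint sets of $m=\lfloor\bar p/2\rfloor$ nodes in group 1. Let $v_0$ be the normalized indicator of one, and let $v_1$ have random entries $\pm m^{-1/2}$ on the other. With $\delta=C_1\varepsilon$, compare $A=0$ with $A=\delta(e_0e_1^\top+e_1e_0^\top)$.

Under $P_I$, the likelihood ratios for covariances $I+U$ and $I+U'$ have inner product $\det(I-UU')^{-n/2}$. Let $\rho=v_1^\top v_1'$ for an independent copy $v_1'$. The chi-squared divergence of the spiked mixture from $P_I$ then satisfies
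$$1+\chi^2=\mathbb E(1-\delta^2\rho)^{-n}\le\mathbb Ee^{2n\delta^2|\rho|}\le1.01,$$
because $\sqrt m\rho$ is sub-Gaussian and $n\delta^2/\sqrt m$ is small.

Apply Lemma 3 with $\beta$ a large constant multiple of $\delta$. The data laws of $\Theta^0$ and $\Theta^L$ are within $0.1+o(1)$. Moreover,
$$|\Psi(A)_{01}|=\frac{2\delta}{4-\tau^2\delta^2}\ge\frac\delta2,\qquad v_1^\top Lu_1=g\sqrt{\frac mp}\Big(\Psi(A)_{01}+\Psi(A)_{11}\frac{\mathbf 1^\top v_1}{\sqrt m}\Big).$$
Since $\|L_{\rm diag}\|=O(\delta/p)$, we have $B_{\rm node}(L)\ge c\delta\ge2\varepsilon$ with probability $1-o(1)$. By (2), the sparse fluctuations contribute $o(\varepsilon)$ in probability under both parameters.

**Distributional parity.** Put $\beta=32\varepsilon$. Compare $I+W$ with $I+W'$, where $W'$ has entries of law $\nu_{2K,2q}$ within group 1 and $\nu_{K,q}$ elsewhere. By Lemmas 1(a) and 2, the data laws are within $p^{-2}$. As in Appendix B, both matrices lie in $\mathcal G_d$ with probability $1-o(1)$.

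The 1-Lipschitz function $\min\{|x|,w/(2K)\}$ equals $w/(2K)$ at every nonzero atom of either law. Hence
$$p\,\mathcal W_1(\nu_{K,q},\nu_{2K,2q})\ge\frac{pqw}{2K}=2\varepsilon.$$
Each $F_{ab}$ is the empirical law of at least $cp^2$ independent draws, each nonzero with probability at most $2q$. Integrating the standard deviation of its distribution function over $[-w,w]$ bounds its expected $\mathcal W_1$ error by $Cw\sqrt q/p=o(\varepsilon/p)$. With probability $1-o(1)$, the two biases are thus at most $\gamma\varepsilon$ and at least $\varepsilon$.

**Hidden variables.** Put $\beta=64\sqrt g\,\varepsilon$ and $L=-\beta z_1z_1^\top/(32p)$, so that $B_{\rm grp}(L)=2\varepsilon$. The first parameter is $\Theta=I+W$ with $\Gamma=(\beta/32)e_1e_1^\top$. Its observed precision matrix is $I+L+W$. The second is $\Theta=\Theta^L$ with $\Gamma=0$. By Theorem 2, the data laws are within $p^{-2}$, and Lemma 2 gives AS2 for $\Omega$. By (2), the biases are $o(\varepsilon)$ and $2\varepsilon+o(\varepsilon)$ in probability. ∎

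## D Proofs of Theorem 3 and the Upper Bounds

### D.1 The Initial Estimate

The following lemma adapts a standard argument to model (1). It includes the case $\Gamma=0$, where $\Omega=\Theta$.

**Lemma 5.** *If $n\ge Cd\log p$, one can compute from $2n$ samples, in polynomial time, a symmetric $\tilde\Theta$ and a diagonal $\hat\Delta$ with entries in $[1/M,M]$ such that, with probability at least $0.97$,*
$$\|\tilde\Theta-\Theta_{\rm off}-\Omega_{\rm diag}\|_{1\to1}\le Cd\sqrt{\frac{\log p}n},\qquad\frac{\|\hat\Delta-\Omega_{\rm diag}\|_F}{\sqrt p}\le C\Big(\frac1{\sqrt n}+\frac{d\log p}n\Big).$$

*Proof.* Regress $x_i$ on $x_{-i}$ and the $g$ scaled group sums $Z_{-i}^\top x_{-i}/\sqrt p$. By (1), this is an exact Gaussian linear model with noise variance $1/\Omega_{ii}$ and a $(d+g)$-sparse coefficient vector. The coefficient of $x_{-i}$ is $b_i=-\Theta_{-i,i}/\Omega_{ii}$.

Consider vectors $e=(b,a)$ in the cone $\|e\|_1\le4\sqrt{d+g}\,\|e\|$. Since $d=o(p)$,
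$$\|b+Z_{-i}a/\sqrt p\|^2\ge\|b\|^2+\frac{\|a\|^2}{2g}-\frac{2\|b\|_1\|a\|}{\sqrt p}\ge\frac{\|e\|^2}{4g}.$$
So the covariance $\Sigma'$ of the covariates satisfies $e^\top\Sigma'e\ge c\|e\|^2$ on this cone.

By [27, Theorem 1], with probability $1-Ce^{-cn}$ the Gaussian design $X'$ satisfies, for all $e$,
$$\frac{\|X'e\|}{\sqrt n}\ge\frac14\sqrt{e^\top\Sigma'e}-C\sqrt{\frac{\log p}n}\,\|e\|_1.$$
Thus $\|X'e\|^2/n\ge c\|e\|^2$ on the cone. Under this restricted eigenvalue condition, the lasso with penalty $C\sqrt{\log p/n}$ has $\ell_2$ error at most $C\sqrt{d\log p/n}$ and $\ell_1$ error at most $Cd\sqrt{\log p/n}$, with probability $1-O(p^{-2})$ [28]. A union bound covers all nodes.

On the second batch, the mean squared residual at node $i$ is distributed as $s_i\chi_n^2/n$, where $s_i=1/\Omega_{ii}+O(d\log p/n)$. Let $\hat\Delta_{ii}$ be its reciprocal, clipped to $[1/M,M]$. Markov's inequality gives the second claim. Chi-squared tail bounds also give
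$$\max_i|\hat\Delta_{ii}-\Omega_{ii}|\le C\big(\sqrt{\log p/n}+d\log p/n\big).$$

Form the matrix whose $i$th column has diagonal entry $\hat\Delta_{ii}$ and off-diagonal part $-\hat\Delta_{ii}\hat b_i$. Since $\|b_i\|_1\le M^2\sqrt d$, it satisfies the first claim. As in [7], replace it by the nearest symmetric matrix in $\|\cdot\|_{1\to1}$. This is a linear program, and it at most doubles the error. ∎

### D.2 Proof of Theorem 3

Condition on the first two batches and on the event in Lemma 5. For symmetric matrices, $\|\cdot\|\le\|\cdot\|_{1\to1}$. Hence $E=I-\Sigma\tilde\Theta=\Sigma(\Theta-\tilde\Theta)$ satisfies $\|E\|\le Cd\sqrt{\log p/n}\le1$, and $\|\tilde\Theta\|\le C$. Since $\tilde\Theta=\Theta(I-E)$,
$$\tilde\Theta\sum_{j=0}^kE^j=\Theta-\Theta E^{k+1}.$$
The remainder gives the first term of $r_k$.

Now write $I-\hat\Sigma_j\tilde\Theta=E+Y_j$, where the matrices $Y_j=(\Sigma-\hat\Sigma_j)\tilde\Theta$ are independent and centered. Gaussian fourth moments give, for fixed vectors $x,y$,
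$$\mathbb E(x^\top Y_jy)^2\le\frac Cn\|x\|^2\|y\|^2,\qquad\mathbb E\|Y_jy\|^2\le\frac{Cp}n\|y\|^2.$$
Expand $u^\top\hat\Theta v$ and consider a term with $j\ge1$ noise factors. Apply the first bound to its leftmost noise factor, conditionally on the others. Then apply the second bound to the remaining factors in turn. The second moment of the term is at most $Cp^{j-1}/n^j$. There are boundedly many terms, so Markov's inequality gives the first claim.

The same bound applies simultaneously to the $g^2$ pairs $(z_a/\sqrt{\bar p},\,z_b/\sqrt{\bar p})$, after enlarging $C$. With the bound on $\hat\Delta$, it gives $p|\hat\theta_{ab}-\theta_{ab}|\le C(r_k+d\log p/n)$ for all $a,b$. The second claim follows. ∎

### D.3 Upper Bounds in Theorem 1

Let $D=d^2\log p$, and take batches of size $n\ge CN_\bullet(D)$. Each audit uses a bounded number of batches.

**Distributional parity and hidden variables.** All three metrics ignore the diagonal and are $C$-Lipschitz in $\|\cdot\|_{1\to1}$ on symmetric matrices. For $B_{\rm dist}$, this follows by coupling corresponding entries. By Lemma 5, evaluating a metric at $\tilde\Theta$ has error at most $\varepsilon/4$ once $n\ge CD/\varepsilon^2$. We reject when the value exceeds $\varepsilon/2$.

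**Group-wise parity.** Let $k$ be the largest integer with $p^{1-1/k}\le D$. For large $p$ we have $D\le p^{1-\eta}$, so $k\le1/\eta$. The terms of $N_{\rm grp}(D)$ with indices $j\le k$, $k+1$ and $2$ give, respectively,
$$n\ge C\varepsilon^{-2/j}p^{1-1/j},\qquad n\ge C\varepsilon^{-2/(k+1)}D,\qquad n\ge\frac{Cd\log p}\varepsilon.$$
The last inequality uses $d\log p\le\sqrt p$. Theorem 3 now yields $|\hat B-B_{\rm grp}|\le\varepsilon/4$ with probability at least $0.9$.

**Node-wise parity.** If $D\le\sqrt p$, evaluate the metric at $\tilde\Theta$ as above. Otherwise, $n\ge C\sqrt p/\varepsilon^2$. The entries of $u_a$ are at most $g/\sqrt p$ in absolute value, so Lemma 5 gives $\|(\hat\Delta-\Theta_{\rm diag})u_a\|\le\varepsilon/(8M^2)$. From two fresh batches, compute
$$U=\frac1g\sum_a(u_a-\hat\Sigma_1\hat\Delta u_a)^\top(u_a-\hat\Sigma_2\hat\Delta u_a).$$
Given $\hat\Delta$, its mean is $h^2=\frac1g\sum_a\|\Sigma(\Theta-\hat\Delta)u_a\|^2$. Each factor has covariance at most $(C/n)I$, so the variance of $U$ is at most $C(h^2/n+p/n^2)$.

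If $B_{\rm node}\le\gamma\varepsilon$, then $h\le\varepsilon/(4M)$. If $B_{\rm node}\ge\varepsilon$, then $h\ge7\varepsilon/(8M)$. By Chebyshev's inequality, rejecting when $U>\varepsilon^2/(4M^2)$ is an audit. ∎

## E Proof of Corollary 1

The upper bounds follow from Theorem 3, with $k$ chosen as in Appendix D.3.

For the lower bounds, use the two group-wise parameters of Appendix C.3. With $C_1$ large, their values of $B_{\rm grp}$ lie, with probability at least $0.95$ each, in two sets more than $2\varepsilon$ apart. The same is true of
$$\mathbf 1^\top\Theta^{L_s}\mathbf 1/p=1+\mathbf 1^\top L_s\mathbf 1/p+\mathbf 1^\top\Xi\mathbf 1/p,$$
by (5) and because the last term has variance at most $2\sigma^2$. An $\varepsilon$-accurate estimator would therefore distinguish the two parameters.

For the last claim, take $\varepsilon=C'/\sqrt n$. Necessity follows from the term $k=2$ of the lower bound. For sufficiency, let $D=d^2\log p$ and note that only boundedly many $k$ matter. The term $k=1$ equals $n/C'^2$. If $D=O(\sqrt n)$, every other term is at most $D/\varepsilon=O(n/C')$. If $p=O(n)$, term $k$ is $O(nC'^{-2/k})$. In either case, a large $C'$ suffices. ∎

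## F Limitations and Future Work

Our bounds can differ by a factor $\log^2p$, and we do not determine the correct logarithms. The lower bounds use a positive tolerance $\gamma$, so testing against an exactly fair null could be easier. We also assume a known degree bound and a fixed number of equal groups.

Fair GLASSO bounds the total number $s$ of nonzero off-diagonal entries instead of the degree. Our lower bounds hold on that larger class with $s=pd$, but the upper bounds use AS1. Graphs with hubs may have different rates, as may graphs with degree near or above $\sqrt p$.
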